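# From Order to Drift: The Failure of Conservation Laws in Alternating Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, Follow-the-Regularized-Leader conserves an energy in network constant-sum games with charges that have an interior equilibrium. It has been suggested that symplectic discretizations, such as alternating play, conserve a perturbation of this energy. We disprove this for all splitting schemes, of any order. For each scheme we give one network of four Matching Pennies agents in which, for every sufficiently small step size, multiplicative weights has an orbit whose energy grows like $\sqrt T$. Hence no conserved function, however irregular, tends to infinity with the energy. If the game may depend on the step size, two agents suffice, and the result extends to every strongly convex regularizer whose choice map is not band-limited. For alternating multiplicative weights we obtain the drift from the uniform start: every fixed step size $\eta\le1$ has regret $\Theta(\sqrt T)$ in some $2\times2$ zero-sum game with an interior equilibrium. When $\eta\le1$ is tuned to the horizon, the worst-case regret over such games is $\Theta(\log T)$.

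## 1. Introduction

Conservation laws are among the few tools that give global control over learning dynamics that do not converge. In zero-sum games with an interior equilibrium, continuous-time Follow-the-Regularized-Leader (FTRL) preserves the Fenchel coupling (Mertikopoulos et al., 2018), which acts as a Hamiltonian (Bailey & Piliouras, 2019). Nagarajan et al. (2020) extended this law to network constant-sum games with charges and proposed it as a basis for designing predictable multi-agent systems.

Algorithms, however, run in discrete time. Simultaneous updates gain energy (Bailey & Piliouras, 2018), whereas unconstrained alternating gradient descent conserves a perturbed energy exactly (Bailey et al., 2020). Nagarajan et al. (2020) suggested that symplectic integration might carry their whole framework to discrete time. This is our question: *do the conservation laws of FTRL survive symplectic discretization?*

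Later work has been encouraging. Using approximately conserved energies, the regret bound for alternating mirror descent was reduced to $O(T^{1/3})$ (Wibisono et al., 2022), to $O(T^{1/5})$ (Katona et al., 2024), and recently to a logarithmic bound (Nan & Kroer, 2026). Katona et al. point out that suitable convergence of the modified energy series would give bounded regret. An $O(1/T)$ rate is known for alternating projected gradient descent when there is an interior equilibrium (Nan et al., 2025).

The negative results closest to ours leave the question open. The $\Omega(\sqrt T)$ bound of Lazarsfeld et al. (2025) concerns alternating fictitious play, which has no regularizer and no small step size. The theorem of Ge & Marsden (1988) concerns exact conservation of the unperturbed energy.

**Our approach.** We construct orbits whose energy diverges. When an agent changes its preferred action, its opponent samples the transition on a time grid. The sampling error changes the energy by a tiny amount, whose sign depends on the position of the transition relative to the grid. We arrange for these changes to accumulate forever.

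The tools come from Hamiltonian dynamics. We treat discretization as rapid forcing (Fiedler & Scheurle, 1996), and we read exponentially small terms off complex singularities, following Lazutkin (see Gelfreich, 1999). Our planar orbits are accelerator modes (Chirikov, 1979) found near an anti-integrable limit (Aubry & Abramovici, 1990). Our four-agent orbits are an instance of Arnold (1964) diffusion, obtained by topological shadowing in the spirit of Gidea & de la Llave (2006). Games with an equilibrium near the boundary were used for different lower bounds by Cai et al. (2024).

**Our setting.** We consider bipartite networks with two actions per agent, positive charges and an interior equilibrium. The two sides take turns according to an arbitrary splitting scheme. This covers alternating play, leapfrog and their compositions of higher order.

**Our results.** Firstly, for every scheme, step size and strongly convex regularizer that is not band-limited, some two-agent game has an orbit of energy $\Theta(\sqrt T)$ (Theorem 6). Secondly, for alternating multiplicative weights this happens from the uniform start in a $2\times2$ zero-sum game that depends on the step size (Theorem 7). As a consequence, no tuning of a step size $\eta\le1$ improves on logarithmic worst-case regret (Corollary 10). Finally, choosing the step size after the game does not help. For each scheme, one fixed game has a divergent multiplicative weights orbit at every sufficiently small step size (Theorem 11). This game can be taken to be a two-player zero-sum game (Corollary 14).

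## 2. Preliminaries

### 2.1. Network Zero-Sum Games with Charges

The agents form a bipartite graph with sides $V_1,V_2$. Each has actions $\pm1$, and a mixed strategy is identified with its mean $x_i\in[-1,1]$. Let $J$ be an antisymmetric matrix supported on the edges, let $\lambda_i>0$ be charges, and let $x^*$ be an interior profile. The payoffs are

$$u_i(x)=(x_i-x_i^*)\,v_i(x),\qquad v_i(x)=\lambda_i^{-1}\sum_jJ_{ij}(x_j-x_j^*).$$

Then $\sum_i\lambda_iu_i=0$, and $x^*$ is a Nash equilibrium.

### 2.2. Follow the Regularized Leader

Each regularizer $R_i$ is continuous and strongly convex on $[-1,1]$. Put $F_i(y)=\max_x\{xy-R_i(x)\}$. The choice map $Q_i=F_i'$ is nondecreasing and Lipschitz, and $Q_i-\operatorname{sign}$ is integrable. Entropy gives $F=\log\cosh$ and $Q=\tanh$, which is multiplicative weights (MWU).

In continuous time, the scores $y_i$ obey $\dot y_i=v_i(x)$ with $x_i=Q_i(y_i)$. This flow is Hamiltonian, with energy

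$$H(y)=\sum_i\lambda_i\big(F_i(y_i)-x_i^*y_i\big)=H_1+H_2,$$

where $H_k$ collects the terms of $V_k$. Up to a constant, $H$ is the charge-weighted Fenchel coupling.

### 2.3. Splitting Schemes

**Definition 1.** *A splitting scheme is a list of reals $a_1,b_1,\dots,a_m,b_m$ with $\sum a_j=\sum b_j=1$. One step of size $\eta$ runs through $j=1,\dots,m$. For each $j$, the agents in $V_1$ add $a_j\eta v_i(x)$ to their scores, and then those in $V_2$ add $b_j\eta v_i(x)$, always at the current profile $x$.*

Alternating play is the case $m=1$. Every splitting scheme is symplectic. We write

$$c_j=a_1+\dots+a_j,\qquad \chi=\sum_jb_jc_j-\tfrac12,\qquad \beta_l=\sum_jb_je^{-2\pi ilc_j}.$$

Since $\beta_0=1$, a Vandermonde argument gives $\beta_l\ne0$ for some $1\le l\le m$. Exchanging the roles of the two sides replaces $\chi$ by $-\chi$.

**Definition 2.** *A confining invariant is a real function of the scores that is constant along orbits and tends to $+\infty$ as $H\to\infty$.*

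No regularity is assumed. Any conserved function within bounded distance of $H$ qualifies. A single orbit with unbounded energy excludes all confining invariants.

### 2.4. Two Theorems from Dynamical Systems

**Theorem 1. Backward error analysis** (Benettin & Giorgilli, 1994; Hairer et al., 2006, Chapter IX). *Apply a splitting scheme with step $h$ to $\dot y=\mathcal J\nabla(H_1+H_2)$, where $\mathcal J$ is constant, antisymmetric and invertible. Suppose $\nabla H_1,\nabla H_2$ are holomorphic and bounded by $M$ on a complex ball of radius $R$. There are $c,C>0$, depending only on the scheme, $\mathcal J$, $M$ and $R$, with the following property. Let*

$$\tilde H=H+\chi h\{H_1,H_2\}+\cdots$$

*be the Baker–Campbell–Hausdorff series of iterated Poisson brackets, truncated at order $\lfloor c/h\rfloor$. For small $h$, on the concentric ball of radius $R/4$, we have $|\nabla\tilde H-\nabla H|\le Ch$, and one step differs from the time-$h$ flow of $\tilde H$ by at most $Ce^{-c/h}$.*

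**Remark 1.** Suppose each $\partial_iH$ is either constant or $\tanh y_i$ plus a constant. Then the estimates are uniform over real $y$, and $\tilde H-H$ is a polynomial in the $\tanh y_i$. Its $i$-th partial derivative is a holomorphic function of $e^{\mp2y_i}$ that vanishes at zero and is $O(h)$ for $\pm\operatorname{Re}y_i\ge2$. The Schwarz lemma gives

$$|\partial_i(\tilde H-H)|\le Che^{-2|y_i|}.$$

In particular, $\tilde H-H$ is constant up to $O(h)$.

**Theorem 2. Small twist theorem** (Moser, 1962; see Ortega, 1999). *There are an integer $\ell$ and $\epsilon_0>0$ with the following property. Consider an injective map*

$$(\varphi,z)\mapsto\big(\varphi+\varphi_0+\tau(z+f(\varphi,z)),\ z+\tau g(\varphi,z)\big)$$

*on $(\mathbb R/\mathbb Z)\times[0,1]$, with any $\varphi_0$ and $0<|\tau|\le1$. Suppose every noncontractible simple closed curve meets its image, and $\|f\|_{C^\ell}+\|g\|_{C^\ell}<\epsilon_0$. Then there is a noncontractible invariant curve.*

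## 3. Sampling Errors and General Regularizers

For a choice map $Q=F'$, the error of the trapezoid rule is

$$D(y,y')=F(y')-F(y)-\tfrac12(y'-y)\big(Q(y)+Q(y')\big).$$

Put $\widehat{Q'}(\omega)=\int e^{i\omega y}Q'(y)\,dy$. We call the regularizer *band-limited* if $\widehat{Q'}$ has compact support. This forces $Q$ to be entire, so neither entropy nor the Euclidean regularizer on $[-1,1]$ is band-limited.

**Lemma 3.** *For $w>0$, the function*

$$k_w(\theta)=\sum_{n\in\mathbb Z}D\big(w(n-\theta),w(n+1-\theta)\big)$$

*is continuous and $1$-periodic, and has mean zero. Its $l$-th Fourier coefficient is $w\,\widehat{Q'}(2\pi l/w)/(2\pi il)$, and $\sup|k_w|=o(w)$ as $w\to0$. For $Q=\tanh$,*

$$k_w(\theta)=\sum_{l\ge1}\frac{2\pi\sin2\pi l\theta}{\sinh(\pi^2l/w)}.\tag{1}$$

*Proof.* Integration by parts gives $k_w(\theta)=-w\int B(\theta+y/w)Q'(y)\,dy$, where $B(t)=t-\lfloor t\rfloor-\frac12$. Since $Q'\in L^1$, this gives continuity and the Fourier coefficients. Approximating $Q'$ in $L^1$ by step functions gives the $o(w)$ bound. For $\tanh$, we have $\widehat{Q'}(\omega)=\pi\omega/\sinh(\pi\omega/2)$. □

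A *corner* is a passage of one score through zero while the neighboring agents play almost pure strategies. The next lemma computes its effect on the energy.

**Lemma 4.** *Apply a splitting scheme with unit step to $\dot p=w$, $\dot q=-w'Q(p)$, so that $p_n=w(n-\theta)$. Between $n=-\infty$ and $n=+\infty$, the quantity $F(p_n)+(w/w')q_n+\chi wQ(p_n)$ changes by*

$$\kappa_w(\theta)=\sum_jb_jk_w(\theta-c_j).$$

*For $Q=\tanh$, both limits are approached with error $O(e^{-2|p_n|})$.*

*Proof.* We have $(w/w')(q_{n+1}-q_n)=-w\sum_jb_jQ(p_n+c_jw)$. Summing over a long range of $n$ and using the definition of $D$,

$$w\sum_nQ(p_n+c_jw)=\Big[F(p+c_jw)-\tfrac w2Q(p+c_jw)\Big]-k_w(\theta-c_j)+o(1).$$

The bracket denotes the difference between the two ends. There, its content equals $F(p)+(c_j-\frac12)wQ(p)+o(1)$. Multiply by $b_j$ and sum. For $\tanh$, each $o(1)$ term is $O(e^{-2|p|})$ at the corresponding end. □

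The following elementary lemma selects orbits whose periods keep growing.

**Lemma 5.** *Let $W$ be a compact interval of length at most $1$. Let $m_1$ be an integer, and put $m_k=km_1+k(k-1)/2$. Given functions $\theta_0,\theta_1,\dots$ of a real parameter, call a parameter $k$-good if $\theta_j\in m_j+W$ for all $j\le k$. Assume:*

1. *$\theta_1$ maps some compact interval of $1$-good parameters continuously onto $m_1+W$.*
2. *For $k\ge1$, $\theta_{k+1}$ is defined and continuous on the $k$-good parameters.*
3. *On those parameters, $\theta_{k+1}-2\theta_k+\theta_{k-1}$ is at least $10$ when $\theta_k$ is at one end of $m_k+W$, and at most $-10$ when it is at the other.*

*Then some parameter is $k$-good for every $k$.*

*Proof.* Suppose $\theta_k$ maps a compact interval of $k$-good parameters onto $m_k+W$. Since $m_{k+1}-2m_k+m_{k-1}=1$, the function $\theta_{k+1}$ takes values on both sides of $m_{k+1}+W$ there. It therefore maps a compact subinterval onto $m_{k+1}+W$. Intersect these nested intervals. □

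**Theorem 6.** *Fix a splitting scheme, a step size $\eta>0$ and two continuous, strongly convex regularizers, the first of which is not band-limited. There is a two-agent game with positive charges, an interior equilibrium and payoffs in $[-2,2]$ in which some orbit has $H(y_T)=\Theta(\sqrt T)$. This game has no confining invariant.*

*Proof.* Take $J_{12}=1$, $x^*=(0,-1+\delta)$ and $\lambda_i=\eta/w_i$, with $0<w_i\le\eta$. We are then applying the scheme with unit step to

$$\dot p=w_1(Q_2(q)+1-\delta),\qquad\dot q=-w_2Q_1(p).$$

Up to a bounded term, $H$ is a positive multiple of

$$E=F_1(p)+\frac{w_1}{w_2}\big(F_2(q)+(1-\delta)q\big)+\chi w_1Q_1(p)\big(Q_2(q)+1-\delta\big).$$

Fix the parameters for now, and let $o(1)$ refer to $E\to\infty$. At high energy the orbit runs around a quadrilateral whose four corners lie on the axes.

Consider the stretch between the midpoints of the two sides adjacent to a corner $p=0$, and let $\sigma=\operatorname{sign}q$. On this stretch $|q|$ is large. Apart from boundedly many steps, $q$ moves at a speed bounded below. Integrability of $Q_2-\operatorname{sign}$ therefore gives

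$$p_n=w_1(\sigma+1-\delta)(n-\theta)+o(1)$$

uniformly on the stretch, and likewise at the substeps. As $Q_1$ is monotone, the sums that update $q$ lie between those of two exact progressions with phases $\theta\pm o(1)$. So Lemma 4, reflected if necessary, gives the change in $E$ up to $o(1)$. The same argument applies at the corners $q=0$ with the sides exchanged.

Choose $l$ with $\beta_l\ne0$, and then $w\le\eta$ with $\widehat{Q_1'}(2\pi l/w)\ne0$. Put $w_1=w/(2-\delta)$. At the corner where $p$ increases, $E$ changes by $\kappa_w(\theta)+o(1)$. The function $\kappa_w$ is nonzero and has mean zero. Hence, for some $\epsilon>0$, it is above $\epsilon$ at one end of an interval $W$ of length less than $1$, and below $-\epsilon$ at the other.

By Lemma 3, each of the other three corners contributes less than $\epsilon/100$ once $w_2$ and $\delta$ are small. On a side between corners at times $\theta$ and $\theta'$, the linear formulas for $p$ and $q$ give

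$$E=w_1|\sigma+1-\delta|\,|\theta'-\theta|+\text{const}+o(1).$$

Let $\theta_k$ be the successive times at which the linear interpolation of $p_n$ crosses zero upward. Let $E_k$ be the energy on the following side. At high energy we obtain

$$\theta_{k+1}-\theta_k=C_\delta(E_k+\text{const}+e_k),\qquad E_k-E_{k-1}=\kappa_w(\theta_k)+e_k',$$

where $|e_k|,|e_k'|\le\epsilon/10$ and $C_\delta=2/(w_1\delta)+2/w$. Take $\delta$ so small that $C_\delta\epsilon\ge100$.

Fix $p_0$ so that $\theta_0$ is near the middle of $W$, and let $q_0$ range over $[Y,2Y]$ with $Y$ large. Then $\theta_1$ covers $m_1+W$ for some large $m_1$. For good parameters the periods are at least $m_1-1$, so the energy stays high. Lemma 5 now applies. The resulting orbit has $\theta_k\asymp k^2$ and $E_k\asymp k$ as $k\to\infty$. □

## 4. Multiplicative Weights from the Uniform Start

Let $\mathcal G$ be the class of zero-sum games $u_1=-u_2=w(x_1-x_1^*)(x_2-x_2^*)$, with $0<w\le1$ and $x^*$ interior. Run alternating MWU from zero scores. Let $\mathrm{Reg}_T$ be $T$ times the duality gap of the averages of $x_{1,1},\dots,x_{1,T}$ and $x_{2,0},\dots,x_{2,T-1}$.

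This equals the total alternating regret up to $O(1)$, because the realized payoffs telescope. Summing the updates gives $\eta\,\mathrm{Reg}_T=\sum_i(|y_{i,T}|-x_i^*y_{i,T})$. Hence

$$H(y_T)\le\eta\,\mathrm{Reg}_T\le H(y_T)+2\log2.\tag{2}$$

**Theorem 7.** *There is an absolute constant $C$ such that, for every $\eta\in(0,1]$, some game in $\mathcal G$ has the following property. Alternating MWU from the uniform start satisfies*

$$\mathrm{Reg}_T\ge e^{-C/\eta}\sqrt T-1\quad\text{for all }T,$$

*and both $H(y_T)$ and $\mathrm{Reg}_T$ are $\Theta(\sqrt T)$ as $T\to\infty$.*

We take $x^*=(0,-1+\delta)$ and $h=w\eta=\min(\eta,h_0)$, where $h_0$ is a small absolute constant. In this section, $o(1)$ refers to $h\to0$. With $F=\log\cosh$ and $G(q)=\log(1+e^{2q})-\delta q$, the updates are

$$p_{n+1}=p_n+hG'(q_n),\qquad q_{n+1}=q_n-hF'(p_{n+1}).$$

Put $E_n=F(p_n)+G(q_n)+\frac h2F'(p_n)G'(q_n)$, so that $E_n=H+\log2+O(h)$. Direct substitution gives an identity of Wibisono et al. (2022):

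$$E_{n+1}-E_n=D(p_n,p_{n+1})+D(q_n,q_{n+1}).\tag{3}$$

If a real score moves monotonically through an interval $U$ with steps of size at most $b$, its terms in (3) satisfy

$$\sum|D|\le b^2\int_U|\tanh''|.\tag{4}$$

A *crossing* is a time $\theta$ at which the linear interpolation of $p_n$ passes upward through zero.

### 4.1. The Energy Change at Moderate Energy

The uniform start has bounded energy, so Lemma 4 does not apply. We first treat $\delta=0$. The key fact is that the opponent's strategy becomes pure at a complex time, even when it is far from pure at the real crossing.

**Lemma 8.** *Let $\delta=0$, $P>0$, $\Gamma=\cosh P\ge3/2$ and $\mu=\tanh P$. Put*

$$d_*=\frac{\arccos(-1/\Gamma)}{2\mu}\in(\pi/4,\,1.55).$$

*Every real orbit with $p_n\to-P$ as $n\to-\infty$ has one crossing $\theta$, and*

$$E_{+\infty}-E_{-\infty}=4\pi e^{-2\pi d_*/h}\big(\sin2\pi\theta+o(1)\big),$$

*uniformly in $P$ and in the orbit.*

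*Proof.* **The continuous orbit.** Write $\xi=\cosh2\mu t$. The system $\dot p=1+\tanh q$, $\dot q=-\tanh p$ has the solution

$$e^{p}=\frac{\cosh(\mu t+P/2)}{\cosh(\mu t-P/2)},\qquad e^{2q}=\frac{\Gamma^2-1}{1+\Gamma\xi}.$$

It satisfies

$$\cosh p=\frac{1+\Gamma\xi}{\Gamma+\xi},\qquad\dot p=\frac{2(\Gamma^2-1)}{\Gamma(\Gamma+\xi)}.$$

Its first singularity above the real axis is $t_*=id_*$. There $p$ is regular, with $p(t_*)=i\pi/2$ and $\dot p(t_*)=2$.

On the strip $0\le\operatorname{Im}t<d_*$, define

$$\rho=\min(1,|t-t_*|),\quad Z=e^{2\mu|\operatorname{Re}t|},\quad g=\frac{\Gamma Z}{(\Gamma+Z)^2},\quad f=\frac{Z^{-2}+\Gamma^{-2}}{\rho^2}.$$

Since $\cos(2\mu\operatorname{Im}t)\ge-2/3$, we have $|\Gamma+\xi|\asymp\Gamma+Z$. The factorization $1+\Gamma\xi=2\Gamma\sinh\mu(t-t_*)\sinh\mu(t+t_*)$ gives $|1+\Gamma\xi|\asymp\Gamma\rho Z$. Therefore, uniformly in $P$,

$$\begin{aligned}|\tanh q|&\lesssim1,&|\operatorname{sech}^2q|&\lesssim\rho g,&|p'''|&\lesssim g,\\|\tanh p|&\lesssim\rho^{-1},&|\operatorname{sech}^2p|&\lesssim f,&|q'''|&\lesssim\rho^{-3}Z^{-1}.\end{aligned}$$

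The integral of $g$ along a horizontal line is $O(1)$.

**Complex discrete orbits.** We use two large absolute constants, first $\Lambda$ and then $Y$. Let $\operatorname{Im}\tau\ge0$ and $d=d_*-\operatorname{Im}\tau\ge Yh$. Put $t_n=\tau+nh$. We seek an orbit for which

$$\tilde p_n=p_n-p(t_n),\qquad\tilde q_n=q_n-q(t_n+h/2)$$

tend to zero as $n\to-\infty$. While $|\tilde p_n|/\rho_n$ and $|\tilde q_n|$ are small, the midpoint rule and the bounds above give

$$\begin{aligned}|\tilde p_{n+1}-\tilde p_n|&\lesssim hg_n(\rho_n|\tilde q_n|+h^2),\\|\tilde q_{n+1}-\tilde q_n|&\lesssim hf_n|\tilde p_{n+1}|+h^3\rho_n^{-3}Z_n^{-1}.\end{aligned}\tag{5}$$

Call $\{Z\le\Lambda\Gamma\}$ the window. To its left, $g\le1/\Lambda$ and $g$ decays exponentially. Sum the two error equations from $-\infty$, computing $\tilde p$ from $\tilde q$ and then a new $\tilde q$ from $\tilde p$. This maps the ball $\sup|\tilde q_n|\le h^2$ into itself, with Lipschitz constant $O(1/\Lambda)$. Its unique fixed point has errors $O(h^2)$ and is holomorphic in $\tau$. Replacing $\tau$ by $\tau+h$ shifts the index by one.

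Every real orbit in the statement arises in this way. Indeed, $q_n-nh\mu$ converges as $n\to-\infty$, and its limit determines a real $\tau$.

Inside the window, fix $n$ and sum $hf_k$ over the indices on the same side of $t_*$ as $n$ and farther from it. This sum is $O(1/\rho_n)$, because the window has length $O(\log\Lambda\Gamma)$. In the left half, put $A_n=\max_{k\le n}|\tilde p_k|$. Then (5) gives

$$|\tilde q_n|\lesssim A_n/\rho_n+h^2/\rho_n^2,\qquad A_{n+1}-A_n\lesssim hg_n(A_n+h^2/\rho_n).$$

By Gronwall's inequality, $A_n\lesssim h^2\log(1/h)$.

In the right half, insert the first line of (5) into the second and exchange the order of summation. This gives

$$|\tilde q_n|\lesssim b+\sum_{k<n}hg_k|\tilde q_k|,\qquad b=\frac{h^2}{d^2}+\frac{h^2\log(1/h)}d.$$

Hence

$$|\tilde q_n|\lesssim b,\qquad|\tilde p_n|\lesssim h^2\log(1/h)+b\rho_n^2.\tag{6}$$

For large $Y$ and small $h$, these bounds justify inductively the smallness assumed in (5).

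At the right end of the window, $p_n-P$ and $e^{2q_n}$ are small. While $p_n$ stays near $P$, we have $\operatorname{Re}\tanh p_n\ge1/2$, so $|e^{2q_n}|$ shrinks by a factor $e^{-h}$ per step. The remaining displacement of $p_n$ is thus $O(1/\Lambda)$, and the orbit exists for all $n$.

**The energy change near $t_*$.** Let $K(\tau)$ be the sum of the right side of (3) over all $n$, with $F$ contin along each step. It is holomorphic and $h$-periodic. For real $\tau$ it equals $E_{+\infty}-E_{-\infty}$.

We use the bound $|D(y,y')|\lesssim|y'-y|^3(1+|\tanh y|)|\operatorname{sech}^2y|$, valid for these steps. The terms outside the window total $O(h^2)$. Inside, the $q$-terms are $O(h^3g_n/\rho_n^2)$ and total $O(h)$. The $p$-terms are $O(h^3f_n/\rho_n)$.

Take $\tau=t_*+h\zeta$, with $\operatorname{Im}\zeta=-Y$ and $0\le\operatorname{Re}\zeta\le1$. The $p$-terms with $|n|>n_0$ total $O(n_0^{-2}+h^2)$. For fixed $n$, (6) gives $p_n=i\pi/2+2h(\zeta+n)+o(h)$. Since $\tanh$ has residue $1$ at $i\pi/2$, we get, uniformly,

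$$\begin{aligned}K(t_*+h\zeta)&\longrightarrow\sum_n\left[\log\frac{\zeta+n+1}{\zeta+n}-\frac12\left(\frac1{\zeta+n}+\frac1{\zeta+n+1}\right)\right]\\&=i\pi-\pi\cot\pi\zeta=-2\pi i\sum_{l\ge1}e^{-2\pi il\zeta}.\end{aligned}$$

**Return to the real axis.** Write $K(\tau)=\sum_lK_le^{-2\pi il\tau/h}$. Computing the coefficients on the line just considered gives

$$K_1=(-2\pi i+o(1))e^{-2\pi d_*/h},\qquad|K_l|\lesssim e^{-2\pi l(d_*/h-Y)}\quad(l\ge2).$$

Also $K_{-l}=\overline{K_l}$. For real $\tau$, the sequence $p_n$ increases, and (6) gives $\theta=-\tau/h+o(1)$. Thus

$$K=K_0+4\pi e^{-2\pi d_*/h}(\sin2\pi\theta+o(1)).$$

Finally, $\theta$ is continuous in $\tau$ and drops by one when $\tau$ increases by $h$. So some orbit has $p_0=0$. For that orbit, the updates give $p_{-n}=-p_n$ and $q_{-1-n}=q_n$, whence $K=0$. Therefore $K_0=o(e^{-2\pi d_*/h})$. □

### 4.2. One Full Turn

Put $\epsilon=e^{-10/h}$ and $L=10/h$, so that $e^{-2L}=\epsilon^2$. Let $\delta\in[\delta_0,2\delta_0]$, where $\delta_0=e^{-C_0/h}$ and $C_0$ is a large absolute constant.

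The *burst* around a crossing runs from the last earlier index with $q_n\le-L$ to the first later one. Let $E^-$ and $E^+$ be the energies at its ends.

**Lemma 9.** *Suppose the energy at a crossing $\theta$ is at least $1/2$. Then there is a next crossing $\theta'$, and the energy varies by $O(h^2)$ until then. Moreover:*

1. *$E^+-E^-=A(\sin2\pi\theta+o(1))$ for some $A\ge\epsilon$.*
2. *The next burst begins with energy $E^++O(\epsilon^2)$.*
3. *$h(\theta'-\theta)=\mathcal T(E^+)+O(\epsilon^2/\delta)$, where*

$$\mathcal T(E)=\frac2\delta\operatorname{arccosh}(e^E)+\frac{2E}{2-\delta}.$$

*Proof.* The rest point $(0,q^*)$ has $q^*\approx\frac12\log(\delta/2)<-2L$ and energy $o(1)$. In each quadrant around it, both scores are monotone. By (4), the energy changes there by $O(h^2)$. The orbit thus stays bounded and away from the rest point while in a quadrant, so it visits the four quadrants in cyclic order.

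Between bursts, $q\le-L$ and the steps of $p$ are $O(h\epsilon^2)$. So (4) gives statement 2.

For statement 3, put $P=\operatorname{arccosh}(e^{E^+})$. Between bursts, $p$ goes from $P+O(\epsilon^2)$ to $-P+O(\epsilon^2)$. On this stretch $\sum h(1+\tanh q_n)=O(\epsilon^2)$. To see this, note that $q$ moves by at least $h/3$ per step while $|p|\ge1/2$. While $|p|<1/2$, the energy forces $q\le-1/(4\delta)$, and there are $O(1/(h\delta))$ such steps. Summing the updates of $p$, we find that $h$ times the number of steps between bursts is $2P/\delta+O(\epsilon^2/\delta)$.

In each half of a burst, $q$ moves between $-L$ and $E/(2-\delta)+O(1)$, with steps $h|\tanh p|$. Where $F(p)\le E-1/4$, the score $p$ moves by $\Omega(h)$ per step. Elsewhere, $|p|\ge\max(0.7,E-1/4)$. Hence $\sum h(1-|\tanh p_n|)=O(L)$, and $h$ times the length of the half burst is $E/(2-\delta)+O(L)$. This proves statement 3.

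For statement 1, suppose first that $E^-\le10L$. The burst has $O(L/h)$ steps. The orbit with $\delta=0$ through its first point stays within $\delta e^{O(L)}\le\epsilon^3$ of it, if $C_0$ is large. By (4), the energy of that orbit changes by $O(\epsilon^2)$ outside the burst. Lemma 8 now gives the claim, since $2\pi d_*<10$.

Suppose instead that $E^->10L$. During the burst, whenever one score lies in $[-L,L]$, the other exceeds $3L$ in absolute value. The first score is then an arithmetic progression up to $O(\epsilon^3)$. Its step is $(2-\delta)h$ for $p$ and $\pm h$ for $q$. By (4), the remaining terms of (3) total $O(\epsilon^2)$. Thus

$$E^+-E^-=k_{(2-\delta)h}(\theta)+O\big(\sup|k_h|+\epsilon^2\big).$$

By (1), the claim holds with $A=4\pi e^{-\pi^2/((2-\delta)h)}$. □

*Proof of Theorem 7.* We apply Lemma 5 with parameter $\delta$, with $W=[-1/4,1/4]$, and with $\theta_k$ the successive crossings. The start $p_0=q_0=0$ has $\theta_0=0$ and energy $\log2$. By Lemma 9,

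$$h\theta_1=(2\operatorname{arccosh}2+o(1))/\delta.$$

As $\delta$ ranges over $[\delta_0,2\delta_0]$, $\theta_1$ therefore covers $m_1+W$ for some integer $m_1\asymp1/(h\delta_0)$.

For good parameters, every completed period is at least $\theta_1-1$. Since $\mathcal T'\ge2/\delta$, the energy stays above $\log2-o(1)$. So Lemma 9 continues to apply. The zeros of the interpolated score $p$ are transversal, and hence depend continuously on $\delta$.

At $\theta_k=m_k\pm1/4$, statements 1 and 2 give $\pm(E_k^+-E_{k-1}^+)\ge\epsilon/2$. Statement 3 then gives

$$\pm(\theta_{k+1}-2\theta_k+\theta_{k-1})\ge\frac{\epsilon}{2h\delta}\ge10.$$

Lemma 5 yields a $\delta$ with $|\theta_k-m_k|\le1/4$ for all $k$.

For this $\delta$, statement 3 gives $E_k^+\asymp h\delta(m_1+k)$. For $\theta_k\le T\le\theta_{k+1}$ we have $(m_1+k)^2\asymp m_1^2+T$. Therefore $E_T\asymp1+h\delta\sqrt T$, with absolute constants. The theorem follows from (2). □

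**Corollary 10.** *For alternating MWU from the uniform start,*

$$\inf_{0<\eta\le1}\ \sup_{\mathcal G}\ \mathrm{Reg}_T=\Theta(\log T).$$

*Proof.* If $\eta\ge4C/\log T$, Theorem 7 gives regret at least $T^{1/4}-1$. Otherwise, take $\delta=1/2$ and choose $w$ with $w\eta T=\min(\eta T,1/4)$. Then $|q_n|\le1/4$ up to time $T$, so $p_T\ge w\eta T/4$. This gives $\mathrm{Reg}_T=\Omega(\min(T,1/\eta))=\Omega(\log T)$.

A logarithmic upper bound is due to Nan & Kroer (2026). For the class $\mathcal G$ it also follows from Theorem 1 and Remark 1, which give $H(y_T)\le C(1+Te^{-c/\eta})$. Take $\eta=c/\log T$ in (2). □

## 5. One Game for All Small Step Sizes

The games above have an equilibrium that approaches the boundary as $\eta\to0$. We now fix a game whose unique interior equilibrium is uniform. Four agents play Matching Pennies along a path, with stakes $J_{12}=1$, $J_{23}=-1/8$, $J_{34}=1$ and charges $(1/N,1,1,1)$. Under MWU, their scores obey

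$$\begin{aligned}\dot p&=N\tanh q,&\dot q&=-\tanh p-\tfrac18\tanh r,\\\dot r&=\tanh s+\tfrac18\tanh q,&\dot s&=-\tanh r.\end{aligned}\tag{7}$$

**Theorem 11.** *For every splitting scheme there are an integer $N$ and $\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$, the scheme applied to (7) has an orbit for which $H(y_T)/\sqrt T$ converges to a positive limit. At each such step size there is no confining invariant.*

Agents 1 and 2 will run a large cycle. Agents 3 and 4 will form a small oscillator, which adjusts the timing of the corners of $p$ so that each one gains energy.

### 5.1. Coordinates and Constants

Write $h=\eta$, $\alpha=p/N$ and $\nu=q-s/8$. The pairs $(\alpha,\nu)$ and $(r,s)$ are canonical, and

$$H=F(N\alpha)/N+F(\nu+s/8)+F(r)+F(s).$$

The scheme commutes with $y\mapsto-y$.

For large positive $\alpha$, we may replace the first term by $\alpha$. The resulting *frozen* system does not depend on $N$. Let $\tilde H$ and $c$ be given by Theorem 1 for this system, and put

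$$L=c/h,\qquad\varrho=e^{-c/(4h)}.$$

Let $\Psi$ be the scheme applied to the planar Hamiltonian $I^0=F(r)+F(s)+s/8$. Let $I(r,s)$ be its modified Hamiltonian with the same truncation, normalized so that $I=I^0+O(h)$. With $\sigma=\operatorname{sign}\nu$, define

$$E=|\alpha|+|\nu|+\chi h\operatorname{sign}(\alpha\nu)+I(\sigma r,\sigma s).$$

For $\alpha>0$, bounded $s$ and large $|q|$, we claim that

$$\tilde H=E+\text{const}+O(e^{-2|q|}),\tag{8}$$

with the same constant for both signs of $q$.

Indeed, setting $\tanh q=\sigma$ in a bracket amounts to replacing $F(q)$ by $\sigma q$. The frozen Hamiltonian then splits into $\alpha+\sigma\nu$ and $I^0(\sigma r,\sigma s)$, which involve different canonical pairs. The only surviving bracket of the first part contributes $\sigma\chi h$. The brackets of the second part give $I(\sigma r,\sigma s)$. Remark 1 bounds the error.

Let $l\ge1$ be least with $\beta_l\ne0$, and fix $N>8\pi^2l/c$. By (1),

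$$\kappa(\theta):=\frac{\kappa_{Nh}(\theta)}N=\epsilon\big(\sin(2\pi l\theta+\arg\beta_l)+o(1)\big),\qquad\epsilon=\frac{4\pi|\beta_l|}Ne^{-\pi^2l/(Nh)}.\tag{9}$$

Also $\kappa'=O(\epsilon)$. The choice of $N$ ensures that $\varrho=o(\epsilon)$.

The level curves of $I^0$ are closed, and their periods tend to infinity. We can therefore fix a large level $I_*$ at which the frequency has nonzero derivative. For some $\Delta\in(0,1]$ and all small $h$, the band $|I-I_*|\le\Delta$ has coordinates $(I,\varphi)$, with $\varphi\in\mathbb R/\mathbb Z$, in which the flow of $I$ is $\dot\varphi=\omega(I)$. These coordinates are uniformly smooth, and $|\omega'|$ is bounded below.

The constants are chosen in this order: $N$, then $I_*$, then $h$ small, and finally the initial energy, large in terms of $h$.

### 5.2. The Oscillator

**Lemma 12.**

1. *On every $\Psi$-orbit meeting $\{|I-I_*|\le3\Delta/4\}$, the function $I$ is constant up to $O(\varrho)$ for all time. The angle advances by $h(\omega(I)+O(\varrho))$ per step.*
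2. *Consider a stretch of a high-energy orbit of the scheme for (7) on which $q$ has constant sign $\sigma$. Then $\sigma(r_n,s_n)$ is within $O(e^{-2|q_n|})$ of the $\Psi$-orbit that agrees with it where $|q|$ is largest. The constant does not depend on $I_*$.*

*Proof.* For the first statement, write $I=I_1+\varrho z$ with $z\in[0,1]$. By Theorem 1 and Cauchy's estimates, $\Psi$ has the form in Theorem 2, with $\tau=h\varrho\omega'(I_1)$ and

$$\|f\|_{C^\ell}+\|g\|_{C^\ell}=O\big(\varrho+e^{-c/h}/(h\varrho^2)\big)=o(1).$$

The intersection condition holds because $\Psi$ is an area-preserving diffeomorphism of the plane. So every sub-band of width $\varrho$ contains an invariant curve, and these curves confine the orbits. Theorem 1 then gives the angle increments.

For the second statement, one true step differs from a step of $\Psi$ by $O(he^{-2|q_n|})$. The maps $\Psi^{\pm1}$ have Lipschitz constant $1+h+O(h^2)\le e^{1.1h}$. Moving away from its maximum, $|q|$ falls by at least $0.8h$ per step, except during the $O(1/h)$ steps with $|p|\le2$. The accumulated error is therefore at most a constant times

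$$e^{-2|q_n|}\sum_{j\ge0}he^{(1.1-1.6)hj}=O(e^{-2|q_n|}).\qquad\square$$

### 5.3. Half of a Large Cycle

A *starting state* has $\alpha>0$, $|\nu-L|\le1$, $|I-I_*|\le\Delta/4$ and sufficiently large $E$. We use $(\nu,E,I,\varphi)$ as its coordinates. Put $n_*=\lfloor L/h\rfloor$. Let $I'$ be the value of $I(-r,-s)$ after $2n_*$ steps, and let $s^0$ be the second coordinate of $\Psi^{n_*}(r,s)$.

**Lemma 13.** *For every starting state the following hold.*

1. *If $s^0\ge I_*/3$, then $I'<I_*-1$. If $s^0\le-I_*/3$, then $I'>I_*+1$.*
2. *Suppose $|I'-I_*|\le\Delta/2$. Define $\theta$ by $h\theta=E+\nu-I'+\chi h$. Let $M$ be an integer with $|E-I'-h(M-\theta)-L|\le1$. Then the negative of the state after $M$ steps has $\alpha>0$ and coordinates*

$$\begin{aligned}I^+&=I'+O(\varrho),\\\varphi^+&=\varphi+hM\big(\omega(I')+O(\varrho)\big)\pmod1,\\E^+&=E+\kappa(\theta)+O(\varrho),\\\nu^+&=E^+-I'-\chi h-h(M-\theta)+O(\varrho).\end{aligned}$$

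*For fixed $M$, the error terms are continuous functions of the starting state.*

*Proof.* During the first $2n_*$ steps, $\alpha$ is as large as we please, so the frozen system describes the motion with negligible error. In particular, $\nu$ falls by $h$ per step.

Let $n$ be the first index with $q_n\le0$. Then $h(n-n_*)=s_n/8+O(1)$. Since $\Psi$ moves $s$ by at most $1.1h$ per step, Lemma 12 gives $|s_n-s^0|\le|s_n|/7+O(1)$.

The function $I$ is uniformly Lipschitz and changes by $O(e^{-c/h})$ per step of $\Psi$. Applying Lemma 12 on both sides of $n$ therefore gives

$$I'=I(-r_n,-s_n)+O(1)=I-s_n/4+O(1).$$

These constants do not depend on $I_*$, which proves statement 1 for large $I_*$.

We also have $|s_n|\le\frac87I_*+O(1)$. So $(r,s)$ remains bounded and far from the origin during the first $2n_*$ steps. Its polar angle has a continuous lift that changes by $O(L)$.

Now assume the hypotheses of statement 2. Over the first $2n_*$ steps, $\tilde H$ changes by $O(n_*e^{-c/h})$. By (8), $E$ changes by $O(\varrho)$.

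Afterwards $q<0$. Consider the maximal stretch on which $|q|\ge L/2$. By Lemma 12, $I(-r,-s)=I'+O(\varrho)$ throughout it. Summing the exponentially small terms $1+\tanh q$ shows that

$$\alpha_n=-h(n-\theta')+O(e^{-2|q_n|})$$

for some $\theta'$. Evaluating $E$ at step $2n_*$ gives $h\theta'=h\theta+O(\varrho)$.

The update of $\nu$ involves only $\tanh p$. So Lemma 4, applied to the negated orbit, shows that $E$ changes across this corner by $\kappa(\theta')+O(\varrho)=\kappa(\theta)+O(\varrho)$. Solving the definition of $E$ for $|\nu|$ after the corner gives the formula for $\nu^+$. The same formula shows that step $M$ lies within the stretch, since $s$ is bounded and $L$ is large.

Finally, Lemma 12 gives the angle increments after step $2n_*$. The earlier $O(L)$ contribution is absorbed into $O(hM\varrho)$, because $hM\sim2E$ is large. □

### 5.4. Construction of the Orbit

*Proof of Theorem 11.* We first specify a target itinerary. Choose $\bar\theta$ with $2\pi l\bar\theta+\arg\beta_l=\pi/6$. By (9), $\kappa(\bar\theta)>0$. Put

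$$\bar E_k=\bar E_0+k\kappa(\bar\theta),\qquad\bar\theta_0=\bar\theta,\qquad\bar I_0=\bar I_1=I_*,$$

with $\bar E_0$ large. Recursively choose $\bar\theta_{k+1}\in\bar\theta+\mathbb Z$ and $\bar I_{k+2}\in[I_*,I_*+h)$ so that

$$2\bar E_{k+1}=h(\bar\theta_{k+1}-\bar\theta_k)+\bar I_{k+1}+\bar I_{k+2}.\tag{10}$$

Choose integers $n_k$ with $h(\bar\theta_k-n_k)-\bar E_k+\bar I_{k+1}\in[L,L+h)$, and put $M_k=n_{k+1}-n_k$.

Let $K$ be a large constant, independent of $h$. For each $k\ge0$ introduce four unknowns

$$\varphi_k\in U_k,\qquad|i_k|\le K\varrho,\qquad|z_k|\le3K\varrho,\qquad|t_k|\le\frac1{12l},$$

where the intervals $U_k$ are chosen below. Set $i_{-1}=z_{-1}=t_{-1}=0$, and define

$$\begin{aligned}I_k&=\bar I_k+i_{k-1},&E_k&=\bar E_k+\tfrac h2(t_k-t_{k-1})+\tfrac12z_{k-1},\\\theta_k&=\bar\theta_k+t_k,&\nu_k&=h(\theta_k-n_k)-E_k+I_{k+1}-\chi h.\end{aligned}$$

Then $S_k=(\nu_k,E_k,I_k,\varphi_k)$ is a starting state.

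By Lemma 12, $\Psi^{n_*}$ advances its angle by $hn_*\omega(\bar I_k)+o(1)$. On the level curve of $I$, the coordinate $s$ takes values above $I_*/2$ and below $-I_*/2$. So we can choose $U_k\subset[0,2]$ with $s^0\ge I_*/3$ at one endpoint and $s^0\le-I_*/3$ at the other, whatever the other unknowns are.

We want $M_k$ steps to take $S_k$ to $-S_{k+1}$. Let $C_1\varrho$ bound the first error in Lemma 13. On the closed set where $|I'(S_k)-I_{k+1}|\le C_1\varrho$, statement 2 of that lemma applies, with the condition on $M_k$ supplied by (10). The required matching follows there from four equations:

$$\begin{aligned}I'(S_k)-I_{k+1}&=e_{k,1},\\\omega(\bar I_{k+1}+i_k)-\omega(\bar I_{k+1})&=e_{k,2},\\z_k-i_k-i_{k+1}&=e_{k,3},\\\kappa(\bar\theta+t_k)-\kappa(\bar\theta)-\tfrac h2(t_{k+1}-2t_k+t_{k-1})-\tfrac12(z_k-z_{k-1})&=e_{k,4}.\end{aligned}\tag{11}$$

These match $I$, $\varphi$, $\nu$ and $E$, respectively. For the second equation, we prescribe the number of full turns to be the integer nearest to $hM_k\omega(\bar I_{k+1})$, and divide by $hM_k\ge1/\varrho$.

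Each $e_{k,j}$ is a continuous function of finitely many unknowns. It is $O(\varrho)$ with a constant independent of $K$, and $|e_{k,1}|\le C_1\varrho$. By Tietze's theorem, we extend these functions to the whole product of intervals with the same bounds.

Pair the four equations with $\varphi_k$, $i_k$, $z_k$ and $t_k$, in that order. In each equation, the left side minus the right side has opposite signs at the two ends of the paired interval:

- For the first equation, this is statement 1 of Lemma 13.
- For the second and third, it holds for large $K$, since $|\omega'|$ is bounded below.
- For the fourth, take $t_k=\pm1/(12l)$. By (9), $\pm(\kappa(\bar\theta+t_k)-\kappa(\bar\theta))\ge\epsilon/4$. The second-difference term has the same sign or vanishes. The other terms are $O(K\varrho)=o(\epsilon)$.

The Poincaré–Miranda theorem states that a continuous map on a box with these sign conditions has a zero. It solves any finite initial part of (11), with the later unknowns held fixed. Compactness of the product then gives a solution of the whole system.

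The first equation places this solution in the sets on which the errors were originally defined. Hence $(-1)^kS_k$ are the states of one true orbit at times $n_k$.

Along this orbit, $H=\bar E_k+O(1)$ between $n_k$ and $n_{k+1}$, and $hM_k=2\bar E_k+O(1)$, with constants now depending on $h$. Therefore $n_k\sim\kappa(\bar\theta)k^2/h$, and

$$H(y_T)\sim\sqrt{h\,\kappa(\bar\theta)\,T}.\qquad\square$$

**Corollary 14.** *For every splitting scheme there is a two-player zero-sum matrix game, with the uniform profile as an equilibrium, that has the following property. For every sufficiently small step size, MWU has an interior orbit whose Kullback–Leibler divergence from that equilibrium is $\Theta(\sqrt T)$.*

*Proof.* Replace each of agents 2, 3 and 4 by a layer of $N$ copies with equal initial scores. Give all agents charge $1$. Join consecutive layers completely, with stakes $1$, $-1/(8N)$ and $1/N$. The scores again obey (7), and the total energy is $NH$.

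Now merge each side into one player whose actions are tuples. Payoffs are additive over the components of a tuple, so MWU preserves product distributions and reproduces the same updates. The sum of the two divergences $\mathrm{KL}(\text{uniform}\,\|\,\cdot)$ is $\sum_i\log\cosh y_i=NH$. □

## 6. Discussion

**Why the energy appears conserved:** By Theorem 1, the drift of MWU becomes visible only after $e^{\Omega(1/\eta)}$ steps. Experiments with small steps will show bounded cycles, and every finite-order expansion in $\eta$ will agree with them. Unconstrained gradient descent is special because its choice map is linear, so that $D\equiv0$.

**Typical orbits:** We construct particular orbits and make no claim about their measure. In Theorem 7 the start is uniform, but the game depends on $\eta$. In Theorem 11 the game is fixed, but the start depends on $\eta$ and has large energy. Whether drift occurs with positive probability in a fixed game for all small steps remains open.

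**Other discretizations:** Our results concern splitting schemes with a constant step size. They do not cover implicit methods, adaptive steps or learners with additional memory. Band-limited regularizers are also of interest. By Lemma 3, their isolated corners have no sampling error once the step is small, and we do not know whether they admit confining invariants in larger games.

## 7. Conclusion

The conservation law of continuous-time FTRL does not carry over to splitting schemes in general, even after an arbitrary bounded correction. Sampling errors that are invisible at every order in the step size can accumulate without bound. For MWU this already happens in a path of four Matching Pennies agents. In $2\times2$ games, the same effect makes logarithmic regret the best worst-case guarantee for alternating MWU with a tuned step size $\eta\le1$.
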